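# Exact and Relaxed Chebyshev Estimation With Loose Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study bounded error estimation in the real linear regression model when the noise bound and $k$ ellipsoidal prior bounds are all overestimated, their squares by a common factor $\alpha$. We show that the error of the relaxed Chebyshev center (RCC) has a bound that does not depend on $\alpha$. For a single prior ellipsoid, the RCC remains globally minimax for the true bounds for every $\alpha\ge1$. In contrast, the error of the exact Chebyshev center can grow like $\alpha^{1/4}$, even on one fixed two-dimensional problem, and this exponent is sharp. All higher orders of the moment hierarchy that starts at the RCC also fail to be robust. Finally, we show that the conflict is inherent. If the worst-case squared error must be within a factor $1+\varepsilon$ of its minimum, then the best robustness constant valid for all problems is $\varphi^{-5/2}\varepsilon^{-1/2}$, up to an additive term of at most 3, where $\varphi$ is the golden ratio.

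**Index Terms**—Bounded error estimation, Chebyshev center, misspecified bounds, moment hierarchy, semidefinite relaxation.

## I. INTRODUCTION

In bounded error estimation, a vector $\mathbf x$ is to be recovered from $\mathbf y=\mathbf A\mathbf x+\mathbf w$ using only bounds on $\mathbf x$ and on the noise $\mathbf w$ [1], [2]. The bounds and the data determine a feasible set. The estimate with the smallest worst-case error over this set is its Chebyshev center (CC), and that error is the Chebyshev radius $R$.

The Chebyshev problem is NP-hard, already for intersections of balls [3]. Beck and Eldar [4], and Eldar, Beck and Teboulle [1], therefore proposed a semidefinite relaxation, the relaxed Chebyshev center (RCC). Later work has aimed at closing the gap between the two. Foucart and Liao [5] identified a case in which the relaxation is exact. Tang, Lasserre and Yang [6] embedded the RCC in a moment hierarchy whose values converge to $R^2$.

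These methods take the bounds as given, whereas in practice bounds are chosen with a safety margin. In one experiment of [1], the bounds were multiplied by 2 and by 10, and the authors noted that the RCC still performed well. This raises a question that, as far as we know, has not been studied: *how do the CC and the RCC behave when the bounds are loose, and does the RCC owe any robustness it has to being close to the CC?*

Other estimators are known to be insensitive to a common scaling of the bounds. For one prior ellipsoid there is a globally minimax linear estimator, which depends only on the ratio of the two bounds [7], [8]; overestimated bounds are discussed in this setting in [9]. Spline algorithms [10], and more generally homogeneous algorithms [11], dispense with the scale at the price of a factor 2. None of these minimizes the worst-case error for the observed data. The CC and the RCC are designed for that purpose, and both change when the bounds are scaled.

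To describe our results, suppose that the true vector uses only a fraction $t\le1$ of each bound, so that $t\le\alpha^{-1/2}$ when valid squared bounds are multiplied by $\alpha$. Call an estimate robust if its error is of order $tR$.

1. The RCC is robust. With $k$ prior ellipsoids its error is $O(\sqrt{\log(k+1)})\,tR$, and the order in $k$ is sharp.
2. The CC is not. Its error is at most $\sqrt t\,R$, and equality can hold for every $t\in(0,1)$. An error of order $\sqrt t\,R$ occurs already for two ellipses in the plane, and there it is shared by every level of the hierarchy of [6] above the first.
3. No estimator is both nearly optimal and uniformly robust. We determine the trade-off up to an additive constant, and show how to attain it starting from any enclosing ball.

Thus, the RCC is robust because it is a relaxation. The order $\sqrt t$ of the upper bound for the CC reflects the known square-root stability of Chebyshev centers [12]. The sharp constant, the examples, and the contrast with the RCC appear to be new.

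Section II introduces the setting. The RCC is treated in Section III, the CC in Section IV, and the trade-off in Section V. In Section VI we give examples concerning the constrained least-squares (CLS) estimate and the representation of linear constraints.

## II. LOOSE BOUNDS

Boldface letters stand for real vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\mathbf S\succeq0$ indicates that $\mathbf S$ is positive semidefinite.

We write the noise bound $\|\mathbf w\|^2\le\rho$ and the $k\ge1$ prior bounds on $\mathbf x\in\mathbb R^m$ in the normalized form

$$t_i(\mathbf x):=\|\mathbf L_i\mathbf x-\mathbf b_i\|\le1,\qquad 0\le i\le k,\tag{1}$$

where $\mathbf L_0=\mathbf A/\sqrt\rho$ and $\mathbf b_0=\mathbf y/\sqrt\rho$. Interval constraints, in the quadratic representation recommended in [1], correspond to matrices $\mathbf L_i$ with one row. Let

$$t(\mathbf x)=\max_i t_i(\mathbf x),\qquad \mathcal Q=\{\mathbf x:t(\mathbf x)\le1\}.$$

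We assume that $\mathbf A^T\mathbf A$ is invertible and, except in Section III-A where it is not needed, that $\min t<1$.

The worst-case error of an estimate $\mathbf z$ is $e(\mathbf z)=\max_{\mathbf x\in\mathcal Q}\|\mathbf z-\mathbf x\|$. Its minimizer is $\hat{\mathbf x}_{\rm CC}$ and its minimum is $R$. The RCC, $\hat{\mathbf x}_{\rm RCC}$, is the $\mathbf z$-part of a solution of

$$V=\max_{\mathbf z,\ \mathbf S\succeq0}\left\{\operatorname{Tr}\mathbf S:\ \operatorname{Tr}(\mathbf L_i\mathbf S\mathbf L_i^T)+t_i(\mathbf z)^2\le1,\ 0\le i\le k\right\}.\tag{2}$$

This is problem (15) of [1] with $\mathbf S=\Delta-\mathbf z\mathbf z^T$. Both estimates are unique and lie in $\mathcal Q$ [1, Sec. IV].

We will also use the centered problem, in which all $\mathbf b_i$ are zero. Its feasible set is $\mathcal Q_0=\{\mathbf h:\|\mathbf L_i\mathbf h\|\le1\text{ for all }i\}$, its radius is $r=\max_{\mathbf h\in\mathcal Q_0}\|\mathbf h\|$, and its value in (2) is $V_0$. Then

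$$V\le V_0\le\kappa_kr^2,\qquad \kappa_1=1,\quad \kappa_k=2\ln\!\big(2(k+1)^2\big)\ \ (k\ge2).\tag{3}$$

The first inequality holds because $t_i(\mathbf z)^2\ge0$. For $k=1$, the second holds because a solvable semidefinite program with two linear constraints has a solution of rank at most one [13]. For $k\ge2$, it is the bound of Nemirovski, Roos and Terlaky [14] for $k+1$ concentric ellipsoids.

An estimate $\mathbf z$ is called *$K$-robust* if

$$\|\mathbf z-\mathbf x\|\le K\,t(\mathbf x)\,R\quad\text{for all }\mathbf x\in\mathcal Q,$$

and *$\varepsilon$-optimal* if $e(\mathbf z)^2\le(1+\varepsilon)R^2$.

*Lemma II.1:* Let $\mathbf x,\mathbf x'\in\mathcal Q$, $t=t(\mathbf x)$ and $t'=t(\mathbf x')$. Then

(a) $(1-t)r\le R\le(1+t)r$;

(b) $\|\mathbf x-\mathbf x'\|\le(t+t')R$;

(c) if $t<1$ and $s=(1+t)/(1-t)$, then $\mathbf x-(\mathbf x'-\mathbf x)/s\in\mathcal Q$.

*Proof:* By the triangle inequality,

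$$\mathbf x+(1-t)\mathcal Q_0\subseteq\mathcal Q\subseteq\mathbf x+(1+t)\mathcal Q_0 .$$

Since $\mathcal Q_0$ is symmetric, this gives (a) and (c). If $t+t'=0$, then $\mathbf x=\mathbf x'$. Otherwise $\mathbf h=(\mathbf x-\mathbf x')/(t+t')$ is in $\mathcal Q_0$. The points $\mathbf x+(1-t)\mathbf h$ and $\mathbf x'-(1-t')\mathbf h$ of $\mathcal Q$ differ by $2\mathbf h$, so $\|\mathbf h\|\le R$. ∎

## III. THE RELAXED CHEBYSHEV CENTER

### A. An Error Bound

The guarantee in [1] is $\|\hat{\mathbf x}_{\rm RCC}-\mathbf x\|^2\le V$. We show that it improves by the factor $t(\mathbf x)^2$, although the estimator does not know this number.

*Theorem III.1:* For every $\mathbf x\in\mathcal Q$,

$$\|\hat{\mathbf x}_{\rm RCC}-\mathbf x\|^2\le V-\big(1-t(\mathbf x)^2\big)V_0\le t(\mathbf x)^2\,V.\tag{4}$$

If a constraint $\mathbf z\in\mathcal X$ with $\mathcal X$ closed and convex is added to (2), and $V_0$ is left unchanged, then (4) holds for every $\mathbf x\in\mathcal Q\cap\mathcal X$.

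*Proof:* Let $(\mathbf z,\mathbf S)$ be optimal in (2), let $\mathbf S_0$ be optimal for the centered problem, and put $t=t(\mathbf x)$. The pair $(\mathbf x,(1-t^2)\mathbf S_0)$ is feasible in (2). For $0<\lambda<1$, define

$$\mathbf z_\lambda=(1-\lambda)\mathbf z+\lambda\mathbf x,$$
$$\mathbf S_\lambda=(1-\lambda)\mathbf S+\lambda(1-t^2)\mathbf S_0+\lambda(1-\lambda)(\mathbf z-\mathbf x)(\mathbf z-\mathbf x)^T .$$

This pair is also feasible, because

$$t_i(\mathbf z_\lambda)^2+\lambda(1-\lambda)\|\mathbf L_i(\mathbf z-\mathbf x)\|^2=(1-\lambda)t_i(\mathbf z)^2+\lambda t_i(\mathbf x)^2 .$$

Hence $\operatorname{Tr}\mathbf S_\lambda\le V$, that is, $(1-t^2)V_0+(1-\lambda)\|\mathbf z-\mathbf x\|^2\le V$. Let $\lambda\to0$ and use $V\le V_0$. ∎

*Corollary III.1:* Suppose that the true vector satisfies (1), and that the RCC is computed from the bounds $t_i^2\le\alpha$ for some $\alpha\ge1$. Then

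$$\|\hat{\mathbf x}_{\rm RCC}-\mathbf x\|^2\le V_0\le\kappa_kr^2,$$

where $V_0$ and $r$ refer to the original bounds (1).

*Proof:* After normalizing the inflated constraints, the true vector has $t^2\le1/\alpha$ and the centered value is $\alpha V_0$. Apply (3) and (4). ∎

Suppose that the prior ellipsoids have a common center $\mathbf a$, that is, $\mathbf b_i=\mathbf L_i\mathbf a$ for $i\ge1$. For $\mathbf y=\mathbf A\mathbf a$ we have $\mathcal Q=\mathbf a+\mathcal Q_0$. Therefore, every estimator has error at least $r$ for some admissible $(\mathbf x,\mathbf w)$, even if it knows the true bounds. Since $\kappa_1=1$, *the RCC with a single prior $\|\mathbf L_1(\mathbf x-\mathbf a)\|\le1$ is globally minimax for every $\alpha\ge1$.*

### B. Dependence on the Number of Constraints

*Proposition III.1:* The RCC is $(2+\sqrt{\kappa_k})$-robust. For every $m\ge2$ there is a problem with $k\le m+5^m$ in which it is not $K$-robust for any $K<\sqrt{m/8}$. Thus, the order $\sqrt{\log k}$ cannot be improved.

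*Proof:* Let $D=\|\hat{\mathbf x}_{\rm RCC}-\mathbf x\|$ and $t=t(\mathbf x)$. By (3), (4) and Lemma II.1(a), $(1-t)D\le\sqrt{\kappa_k}\,tR$. By feasibility, $tD\le2tR$. Adding these inequalities proves the first claim.

For the second, take $\mathbf A=\mathbf I$, $\mathbf y=\mathbf 0$, $\rho=m+1$ and $\mathbf u=m^{-1/2}(1,\dots,1)^T$. The priors are $|x_j-u_j|\le1$ for all $j$, and $|\mathbf a^T\mathbf x|\le\sqrt2$ for all $\mathbf a$ in a $1/2$-net of the unit sphere with at most $5^m$ points. The net constraints imply $\|\mathbf x\|\le2\sqrt2$ on $\mathcal Q$, so $R\le2\sqrt2$.

In (2), the first $m$ priors give $\operatorname{Tr}\mathbf S\le m-\|\mathbf z-\mathbf u\|^2$. Since $(\mathbf u,\mathbf I)$ is feasible, $\hat{\mathbf x}_{\rm RCC}=\mathbf u$. At $\mathbf x=\mathbf 0$ the error is 1, while $t(\mathbf 0)=m^{-1/2}$. ∎

## IV. THE EXACT CHEBYSHEV CENTER

### A. A Sharp Bound

The next lemma bounds the cost of moving the center of an enclosing ball toward a point at which $t$ is small.

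*Lemma IV.1:* Suppose that $e(\mathbf c)\le U$ and $t=t(\mathbf x)<1$. Let $s=(1+t)/(1-t)$ and $d=\|\mathbf c-\mathbf x\|/U$. Then, for $0\le\mu\le1$,

$$e\big(\mathbf x+\mu(\mathbf c-\mathbf x)\big)^2\le\big(1+E(\mu)\big)U^2,$$

where

$$E(\mu)=(1-\mu)\left[s-1-(s+\mu)d^2\right].\tag{5}$$

*Proof:* We may take $\mathbf x=\mathbf 0$ and $U=1$. Let $\mathbf p\in\mathcal Q$. By Lemma II.1(c), $-\mathbf p/s\in\mathcal Q$ as well, so

$$\|\mathbf p\|^2-2\mathbf p^T\mathbf c\le1-d^2,\qquad \|\mathbf p\|^2/s^2+2\mathbf p^T\mathbf c/s\le1-d^2 .$$

Adding $s$ times the second inequality to the first gives $\|\mathbf p\|^2\le s(1-d^2)$. Therefore,

$$\|\mathbf p-\mu\mathbf c\|^2=\mu\|\mathbf p-\mathbf c\|^2+(1-\mu)\|\mathbf p\|^2-\mu(1-\mu)d^2\le1+E(\mu).\qquad∎$$

The extremal sets for this lemma are trapezoids inscribed in a circle.

*Lemma IV.2:* Let $0<t<d\le\sqrt t<1$, $s=(1+t)/(1-t)$ and $h=(s-1)(1-d^2)/(2d)$. Then $h\ge d$, and there is a problem with $m=2$ and $k=3$ such that

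- $t(\mathbf 0)=t$, $R=1$ and $\hat{\mathbf x}_{\rm CC}=(0,d)$;
- $\mathcal Q$ contains two points $\mathbf p_\pm=(\pm a,h)$ with $\|\mathbf p_\pm\|^2=s(1-d^2)$.

*Proof:* The inequality $h\ge d$ is equivalent to $d^2\le t$. Similarly, $h^2<s(1-d^2)$ is equivalent to $d>t$, so that $a>0$ is well defined.

Let $\mathcal Q$ be the trapezoid with vertices $\mathbf p_\pm$ and $-\mathbf p_\pm/s$. All four vertices satisfy $\|\mathbf x\|^2-2dx_2=1-d^2$, so they lie on the unit circle about $(0,d)$. This center lies between the points $\mathbf 0$ and $(0,h)$ of $\mathcal Q$, and hence in the convex hull of the vertices. It is therefore the CC, and $R=1$.

The trapezoid is the intersection of the three narrowest strips $-\ell\le\mathbf n^T\mathbf x\le u$ that contain it and are parallel to its edges. From the vertices we see that $-\mathcal Q\subseteq s\mathcal Q$, and so $1/s\le u/\ell\le s$. In the form (1), each strip has $t_i(\mathbf 0)=|u-\ell|/(u+\ell)\le t$, with equality for the horizontal one. The data constraint with $\mathbf A=\mathbf I$, $\mathbf y=\mathbf 0$ and $\rho=4$ changes neither $\mathcal Q$ nor $t(\mathbf 0)$. ∎

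*Theorem IV.1:* For every $\mathbf x\in\mathcal Q$,

$$\|\hat{\mathbf x}_{\rm CC}-\mathbf x\|\le\sqrt{t(\mathbf x)}\,R .$$

For every $t\in(0,1)$, equality holds for some problem and some $\mathbf x$ with $t(\mathbf x)=t$.

*Proof:* The bound is clear if $t(\mathbf x)=1$. Otherwise, apply Lemma IV.1 with $\mathbf c=\hat{\mathbf x}_{\rm CC}$ and $U=R$. Minimality of $R$ forces $E(\mu)\ge0$ for all $\mu\in[0,1)$. Dividing by $1-\mu$ and letting $\mu\to1$ gives $d^2\le(s-1)/(s+1)=t(\mathbf x)$. For equality, take $d=\sqrt t$ in Lemma IV.2. ∎

### B. Higher-Order Relaxations

The relaxation of order $j$ in [6] maximizes $\Lambda(\|\mathbf x\|^2)-\|\Lambda(\mathbf x)\|^2$ over linear functionals $\Lambda$ on polynomials of degree at most $2j$. The constraints are $\Lambda(1)=1$, $\Lambda(p^2)\ge0$ for $\deg p\le j$, and $\Lambda(p^2(1-t_i^2))\ge0$ for $\deg p\le j-1$. The estimate is $\Lambda(\mathbf x)$, and $j=1$ gives the RCC. We now show that robustness is lost at $j=2$.

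*Theorem IV.2:* For every sufficiently small $t>0$, there is a problem with $m=2$ and $k=1$, and a vector $\mathbf x$ with $t(\mathbf x)=t$, such that

$$\|\hat{\mathbf x}_{\rm CC}-\mathbf x\|\ge\sqrt{t/2}\,R,$$

and every relaxation of order $j\ge2$ returns $\hat{\mathbf x}_{\rm CC}$.

*Proof:* Let $0<\theta\le1/3$ and $\beta=2-\theta^2$. Take as the data and prior constraints the two ellipses

$$(x_1\mp\theta x_2)^2+\beta(x_2-\theta/\beta)^2\le1+\theta^2/\beta.\tag{6}$$

With $g=1-x_1^2-2x_2^2+2\theta x_2$, they read $f_\pm:=g\pm2\theta x_1x_2\ge0$. We claim that

$$1-x_1^2-x_2^2=\sigma_0+\sigma_+f_++\sigma_-f_-,\tag{7}$$

where

$$\sigma_\pm=\tfrac14\left[(1\mp x_1-3\theta x_2)^2+(2+3\theta^2)x_2^2\right],$$
$$\sigma_0=\tfrac12g^2+x_2^2\left[1-2\theta^2-4\theta(1+3\theta^2)x_2+12\theta^2x_2^2\right].$$

Indeed, $\sigma_++\sigma_-+g/2=1-2\theta x_2(1-3\theta x_2)$ and $\sigma_+-\sigma_-=-x_1(1-3\theta x_2)$. Hence

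$$\sigma_+f_++\sigma_-f_-+\tfrac12g^2=g-2\theta x_2(1-3\theta x_2)(1+2\theta x_2-2x_2^2),$$

and expanding the last product gives (7). The bracket in $\sigma_0$ has negative discriminant, since $(1+3\theta^2)^2<3(1-2\theta^2)$. Thus, $\sigma_0$ and $\sigma_\pm$ are sums of squares.

By (7), $\mathcal Q$ lies in the unit disc. It contains $(\pm1,0)$, so $\hat{\mathbf x}_{\rm CC}=\mathbf 0$ and $R=1$. For $j\ge2$, (7) also shows that every feasible $\Lambda$ has objective value at most $1-\|\Lambda(\mathbf x)\|^2$. Averaging over the two points $(\pm1,0)$ attains the value 1, so every optimal $\Lambda$ has $\Lambda(\mathbf x)=\mathbf 0$.

Finally, let the true vector be $(0,\theta/\beta)$. By (6), it has $t=(\theta^2/\beta)(1+\theta^2/\beta)^{-1/2}$, which takes all small positive values as $\theta$ varies. The error is $\theta/\beta\ge\sqrt{t/\beta}\ge\sqrt{t/2}$. ∎

This example has no complex counterpart. Over the complex domain with $k=1$, the CC equals the RCC [4], and the proof of Theorem III.1 applies with conjugate transposes.

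### C. Divergence on a Fixed Problem

In the examples so far, the shape of the constraints depends on $t$. The same behavior occurs when only the bounds vary.

*Theorem IV.3:* Let $\mathbf A=\operatorname{diag}(1,\sqrt2)$, and let the true vector, the noise and $\mathbf y$ all be zero. Suppose that the estimates are computed from the bounds

$$\|\mathbf y-\mathbf A\mathbf x\|^2\le\alpha,\qquad (x_1-1)^2\le\alpha,\qquad (x_1+x_2)^2\le\alpha .$$

Then the error of the RCC is at most 1 for all $\alpha\ge1$, whereas the error of the CC is $(\tfrac13+o(1))\alpha^{1/4}$ as $\alpha\to\infty$.

*Proof:* The true vector satisfies the bounds for $\alpha=1$, where the data constraint gives $V_0\le1$. The first claim follows from Corollary III.1.

For the second, divide all lengths by $\sqrt\alpha$ and put $t=\alpha^{-1/2}$, so that

$$\mathcal Q=\{\mathbf x:\ x_1^2+2x_2^2\le1,\ |x_1-t|\le1,\ |x_1+x_2|\le1\}.$$

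For small $\delta>0$, let $a=\sqrt{1-2\delta^2}$, $\nu=(1+2\delta^2)/(1+6\delta^2)$, and

$$\mathbf q=(a,-\delta),\qquad\mathbf n=(a,-2\delta),\qquad\tilde{\mathbf n}=(a,2\delta),\qquad\mathbf p=\mathbf q-2\nu\mathbf n .$$

Both $\mathbf p$ and $\mathbf q$ lie on the curve $\Gamma:\ x_1^2+2x_2^2=1$, whose tangent at $\mathbf q$ is $\mathbf n^T\mathbf x=1$. Moreover, $p_1=-1+9\delta^2+O(\delta^4)$ and $p_2=3\delta+O(\delta^3)$. For small $t$ we can therefore choose $\delta=(\tfrac13+o(1))\sqrt t$ such that $p_1=-1+t$. Then $\mathbf p,\mathbf q\in\mathcal Q$.

We show that the disc with diameter $[\mathbf p,\mathbf q]$ contains $\mathcal Q$. To this end we use the identity

$$(\mathbf x-\mathbf p)^T(\mathbf x-\mathbf q)=(\tfrac12+\delta^2)(x_1^2+2x_2^2-1)+\tfrac12(\mathbf n^T\mathbf x-1)\,\tilde{\mathbf n}^T(\mathbf x-\mathbf p).\tag{8}$$

It holds because both sides have quadratic part $\|\mathbf x\|^2$, vanish at $\mathbf q$, and have gradient $2\nu\mathbf n$ there. It suffices to prove that (8) is nonpositive at the extreme points of $\mathcal Q$.

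First let $\mathbf x\in\mathcal Q\cap\Gamma$. Since $\mathbf n^T\mathbf x\le1$, we need $\tilde{\mathbf n}^T(\mathbf x-\mathbf p)\ge0$. For small $\delta$ this is clear if $x_1\ge-1/3$. Suppose that $x_1<-1/3$. If $x_2$ were negative, then $x_1+x_2\ge-1$ would give $1-x_1^2=2x_2^2\le2(1+x_1)^2$, and hence $x_1\ge-1/3$. Thus $x_2\ge0$. Together with $p_1\le x_1<0$, this implies $x_2\ge p_2$, and the required inequality follows.

An extreme point outside $\Gamma$ must lie on two of the lines bounding the strips. The only such point in $\mathcal Q$ is $(-1+t,-t)$, where the left side of (8) equals $-(t+p_2)(\delta-t)<0$.

The CC is therefore $(\mathbf p+\mathbf q)/2=((1-\nu)a,(2\nu-1)\delta)$, whose norm is $(1+o(1))\delta$. Multiplying by $\sqrt\alpha$ completes the proof. ∎

## V. TRADE-OFF BETWEEN OPTIMALITY AND ROBUSTNESS

We next ask how much robustness can be gained by giving up a little optimality. Let $K(\varepsilon)$ be the infimum of the numbers $K$ such that every problem, for all $m$ and $k$, has an estimate that is both $\varepsilon$-optimal and $K$-robust. Put $\varphi=(1+\sqrt5)/2$ and $\gamma=\varphi^{-5/2}\approx0.3003$. The constant arises as

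$$\gamma^2=\max_{0\le\mu\le1}\frac{\mu^2(1-\mu)}{1+\mu},\tag{9}$$

where the maximum is attained at the root $\mu=1/\varphi$ of $\mu^2+\mu=1$.

*Theorem V.1:* For every $\varepsilon>0$,

$$\max\left\{\sqrt2,\ \frac{\gamma}{\sqrt\varepsilon}\right\}\le K(\varepsilon)\le\frac{\gamma}{\sqrt\varepsilon}+3 .$$

Furthermore, $K(\varepsilon)=\sqrt2$ for $\varepsilon\ge1$.

Before turning to the proof, we give the construction behind the upper bound. It applies to any enclosing ball, such as one computed by the hierarchy of [6].

*Proposition V.1:* Suppose that $e(\mathbf c)\le U$, and let $\varepsilon>0$. Let $\mathbf x_0$ minimize $t(\cdot)$, let $E$ be given by (5) at $\mathbf x_0$, and let $\mu$ be the smallest number in $[0,1]$ with $E(\mu)\le\varepsilon$. Then $\mathbf z=\mathbf x_0+\mu(\mathbf c-\mathbf x_0)$ satisfies $e(\mathbf z)^2\le(1+\varepsilon)U^2$ and

$$\|\mathbf z-\mathbf x\|\le\left(\frac\gamma{\sqrt\varepsilon}+3\right)t(\mathbf x)\,U\quad\text{for all }\mathbf x\in\mathcal Q .$$

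Here $\mathbf x_0$ is the spline estimate [10]. Computing $\mathbf z$ requires one second-order cone program and one scalar quadratic equation.

*Proof:* The number $\mu$ exists because $E(1)=0$, and the first claim is Lemma IV.1. Take $U=1$ and write $\tau=t(\mathbf x_0)$, so that $(s-1)/2=\tau/(1-\tau)$.

If $\mu>0$, then $E(\mu)=\varepsilon$. Maximizing over $d^2$, and then using $s\ge1$ and (9),

$$\varepsilon\mu^2d^2=\mu^2(1-\mu)\,d^2\left[s-1-(s+\mu)d^2\right]\le\frac{\mu^2(1-\mu)(s-1)^2}{4(s+\mu)}\le\frac{\gamma^2\tau^2}{(1-\tau)^2}.$$

Thus $(1-\tau)\mu d\le\gamma\tau/\sqrt\varepsilon$, which also holds if $\mu=0$. Since $\mu d\le1$, we obtain

$$\|\mathbf z-\mathbf x_0\|=\mu d\le(\gamma/\sqrt\varepsilon+1)\tau .$$

Finally, $\tau\le t(\mathbf x)$, and $\|\mathbf x_0-\mathbf x\|\le2t(\mathbf x)$ by Lemma II.1(b). ∎

*Proof of Theorem V.1:* The upper bound is Proposition V.1 with $\mathbf c=\hat{\mathbf x}_{\rm CC}$ and $U=R$.

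To show that $K(\varepsilon)\ge\sqrt2$, let $0<\tau<1$ and let $\mathbf v_0,\dots,\mathbf v_m$ be the vertices of a regular simplex with edge $2\tau$. Take $\mathbf A=\mathbf I$, $\mathbf y=\mathbf v_0$ and $\rho=4$. For each $\mathbf a$ in a finite $\tau$-net of the unit sphere, impose $|\mathbf a^T\mathbf x-b_{\mathbf a}|\le1$, where $b_{\mathbf a}$ is the midpoint of the range of the numbers $\mathbf a^T\mathbf v_j$. Then $t(\mathbf v_j)\le\tau$ for all $j$. Also, $(1-\tau)\|\mathbf x-\mathbf v_0\|\le1+\tau$ on $\mathcal Q$, so $R\le(1+\tau)/(1-\tau)$. Every estimate is at distance at least $\tau\sqrt{2m/(m+1)}$, the circumradius of the simplex, from some $\mathbf v_j$. Letting $\tau\to0$ and $m\to\infty$ gives the claim.

Next we show that $K(\varepsilon)\ge\gamma/\sqrt\varepsilon$. By the previous step we may assume $\varepsilon\le\varphi^{-2}$. Put

$$\mu=\frac1\varphi,\qquad s=1+\frac{2\varepsilon}{1-\mu},\qquad t=\frac{s-1}{s+1},\qquad d^2=\frac{s-1}{2(s+\mu)} .$$

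Since $s\le3$, we have $t^2\le t/2<d^2<t$, and we can use the problem of Lemma IV.2. If $\mathbf z$ is $\varepsilon$-optimal, then

$$1+\varepsilon\ge\tfrac12\|\mathbf z-\mathbf p_+\|^2+\tfrac12\|\mathbf z-\mathbf p_-\|^2\ge\psi(\|\mathbf z\|),$$

where $\psi(\zeta)=s(1-d^2)-2h\zeta+\zeta^2$. This function is strictly decreasing on $[0,d]$ because $h\ge d$. Substituting the value of $h$ gives $\psi(\mu d)=1+E(\mu)=1+\varepsilon$. Hence $\|\mathbf z\|\ge\mu d$. If $\mathbf z$ is also $K$-robust, then taking $\mathbf x=\mathbf 0$ gives

$$\varepsilon K^2\ge\frac{\varepsilon\mu^2d^2}{t^2}=\frac{\mu^2(1-\mu)(s+1)^2}{4(s+\mu)}\ge\frac{\mu^2(1-\mu)}{1+\mu}=\gamma^2,$$

where we used $(s+1)^2\ge4s$ and $s+\mu\le s(1+\mu)$.

It remains to treat $\varepsilon\ge1$. We use the weighted form of Jung's argument (cf. [15]). Let $\mathbf z$ minimize the convex function

$$F(\mathbf z)=\max_{\mathbf x\in\mathcal Q}\left\{\|\mathbf z-\mathbf x\|^2-2R^2t(\mathbf x)^2\right\}.$$

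By the optimality condition, $\mathbf z$ is a convex combination $\sum_j\omega_j\mathbf x_j$ of points attaining the maximum. By Lemma II.1(b),

$$\sum_j\omega_j\|\mathbf z-\mathbf x_j\|^2=\tfrac12\sum_{i,j}\omega_i\omega_j\|\mathbf x_i-\mathbf x_j\|^2\le2R^2\sum_j\omega_jt(\mathbf x_j)^2 .$$

Thus $F(\mathbf z)\le0$. The estimate $\mathbf z$ is $\sqrt2$-robust, and in particular $e(\mathbf z)^2\le2R^2$. ∎

## VI. EXAMPLES

### A. Constrained Least Squares

The CLS estimate minimizes $\|\mathbf y-\mathbf A\mathbf x\|$ subject to the priors. It is feasible, so its error is at most $2R$. Unlike the errors of the CC and the RCC, it need not be small relative to $R$ when $t$ is small.

To see this, let $0<t\le1/2$ and consider the scalar model $y=tx+w$ with $|x|\le1$ and $|w|\le1$. Suppose that $x=0$ and $w=t$. Then $t(0)=t$ and $\mathcal Q=[-1,1]$. The CLS estimate equals 1, so its error is $R$.

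We can now compare the three estimators for $k=1$. Let $r$ refer to the true bounds. After inflation by $\alpha$, we have $t\le\alpha^{-1/2}$, and Lemma II.1(a) gives $R=(1+o(1))\sqrt\alpha\,r$. The example above, Theorems IV.1 and IV.2, and Corollary III.1 give the following values for the supremum of the error divided by $r$, taken over all problems, as $\alpha\to\infty$.

| CLS | CC | RCC |
|---|---|---|
| $\Theta(\alpha^{1/2})$ | $\Theta(\alpha^{1/4})$ | $1$ |

### B. Linear Constraints

Theorem III.1 gives an improvement only when all of the constraints (1) are loose. A constraint that the true vector may meet exactly, such as nonnegativity, should therefore be placed in $\mathcal X$. For a linear inequality, this is the linear representation of [1, Sec. VI].

The choice matters. Let $y=x+w$ with $0\le x\le\sqrt\alpha$ and $w^2\le\alpha$, and suppose that $x=w=0$. With the quadratic representation $x(x-\sqrt\alpha)\le0$, the RCC equals $\sqrt\alpha/2$. With $x^2\le\alpha$ and $\mathcal X=[0,\infty)$, it equals 0. The quadratic representation thus yields the smaller value of $V$, in line with [1], but its error is unbounded in $\alpha$.

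In the experiment of [1] that prompted our question, nonnegativity was represented quadratically. Corollary III.1 therefore does not apply to that experiment as it was run.

## VII. CONCLUSION

We compared the Chebyshev center with its semidefinite relaxation when all bounds are overestimated by a common factor. The RCC keeps the global guarantee that it has under the true bounds, while the error of the exact center can diverge. The tighter relaxations of the moment hierarchy lose robustness from the second order on. More generally, bringing the worst-case squared error within a factor $1+\varepsilon$ of its minimum forces, on some problems, a robustness constant of at least $\varphi^{-5/2}\varepsilon^{-1/2}$. Shifting the Chebyshev center toward the spline estimate attains this value up to an additive constant.
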